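# EMPIRICAL LOG-OPTIMAL PORTFOLIO SELECTION IN ERGODIC MARKETS: A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

Let a class of portfolio rules be the pointwise closure of countably many Borel rules. We prove that the empirical log-optimal rule attains the best growth rate of the class, in every stationary ergodic market with integrable log-returns, if and only if the class is convex and has no uncountable star. Otherwise it fails with positive probability in a bounded, finitely dependent market, however ties are broken.

## 1. Introduction

Consider $m\ge2$ stocks. On the morning of day $n$ an investor sees side information $V_n$, which takes values in a Polish space $\mathcal V$ and may, for example, consist of earlier prices. During the day the stocks yield the return vector $\mathbf X_n\in(0,\infty)^m$. Write $B$ for the simplex of portfolios. A *rule* is a map $\mathbf b:\mathcal V\to B$. On a *day* $z=(v,\mathbf x)$ it multiplies the capital by

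$$b(z)=\mathbf b(v)\mathbf x=\sum_{j=1}^m b_j(v)x_j .$$

A rule is determined by its return function $b$, and we identify the two.

By a *market* we mean a stationary ergodic sequence $Z_n=(V_n,\mathbf X_n)$ with $E|\ln X_{1,j}|<\infty$ for all $j$. Under a fixed Borel rule the capital grows almost surely at the rate

$$W(b)=E\ln b(Z_1).$$

Background on this criterion can be found in [1]–[3].

The investor does not know the law of the market and wants to grow as fast as the best rule of a given class. One way is to spread the capital over the rules [4]–[7]. The most direct way is to use, each day, the rule that would have earned most so far. Morvai [8] proved that this succeeds in every market when the class consists of all constant portfolios. We determine, under a separability assumption, all classes for which it succeeds.

The proof in [8] has two steps. First, a uniform law of large numbers shows that the chosen rule has nearly optimal $W$. Adams and Nobel [9] extended such laws under ergodic sampling to Vapnik–Chervonenkis classes, and van Handel [10] to all separable universal Glivenko–Cantelli classes. But $W$ evaluates the chosen rule on an independent day, while the investor must use it on the next day of the same market. The second step in [8] closes this gap.

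We show that the second step depends on a different property of the class. Uniform convergence does not imply it, even for convex classes and finitely dependent markets. For instance, if the first $m-1$ weights are required to be nondecreasing in a real signal, the method succeeds in every market for $m=2$ and can fail for $m=3$. Failures of particular forecasters on ergodic data are known [11], but we know of no earlier characterization of the classes for which empirical optimization succeeds.

## 2. The empirical log-optimal rule of a class

A *class* $\mathcal B$ is the closure, in the topology of pointwise convergence, of a nonempty countable family $\mathcal F$ of Borel rules. It is compact by Tychonoff's theorem. Put

$$W^*=\sup\{W(b): b\in\mathcal B\text{ Borel}\},\qquad L_n(b)=\sum_{i=1}^n\ln b(Z_i),\qquad M_n=\max_{b\in\mathcal B}L_n(b).$$

A sequence $\hat b_0,\hat b_1,\ldots$ in $\mathcal B$ is *empirically log-optimal* if $M_n-L_n(\hat b_n)\to0$. This covers exact maximization, and also approximate maximization over any dense part of $\mathcal B$. The resulting wealth is

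$$\hat S_n=\prod_{i=1}^n\hat b_{i-1}(Z_i).$$

We argue path by path, so the choice of $\hat b_n$ need not be measurable.

A set $P$ of days is a *star* of $\mathcal B$ if there is $g\in\mathcal B$ with the following property: for every $z\in P$, some $b\in\mathcal B$ satisfies

$$b(z)\ne g(z),\qquad b=g\ \text{ on }P\setminus\{z\}.$$

Finite stars of binary classes were introduced by Hanneke and Yang [12], and they affect the rates of empirical risk minimization for independent data [13]. Here only uncountable stars matter.

We call $\mathcal B$ *countably determined* if, for every $g\in\mathcal B$ and every set $A$ of days, there is a countable $A_0\subset A$ such that any $b\in\mathcal B$ equal to $g$ on $A_0$ equals $g$ on $A$. A market is *finitely dependent* if, for some $k$ and all $n$, $(Z_i)_{i\le n}$ is independent of $(Z_i)_{i>n+k}$.

THEOREM 1. For a class $\mathcal B$ the following are equivalent.

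(a) In every market, almost surely, every empirically log-optimal sequence satisfies
$$\lim_{n\to\infty}\frac1n\ln\hat S_n=W^*.$$

(b) In every finitely dependent market with returns in $[1/2,3/2]^m$, almost surely, some empirically log-optimal sequence satisfies $\limsup_n\frac1n\ln\hat S_n\ge W^*$.

(c) $\mathcal B$ is convex and has no uncountable star.

(d) $\mathcal B$ is convex and countably determined.

There is also a criterion for a single distribution $\nu$ of days. Call $\mathcal B$ *$\nu$-regular* if every sequence of Borel return functions in $\mathcal B$ that converges in $\nu$-probability also converges $\nu$-almost surely. Properties of this kind are studied in [14].

THEOREM 2. Let $\mathcal B$ be a convex class.

(i) If $\mathcal B$ is $\nu$-regular, the conclusion of (a) holds in every market in which $Z_1$ has law $\nu$.

(ii) If $\mathcal B$ is not $\nu$-regular, there are $c>0$ and a finitely dependent market, with returns in $[1/2,3/2]^m$ and the same law of side information as under $\nu$, in which with positive probability every empirically log-optimal sequence satisfies
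$$\limsup_{n\to\infty}\frac1n\ln\hat S_n\le W^*-c. \tag{1}$$

*Examples.* In Examples 2–4, $\mathcal V=[0,1]$ and $\mathcal F$ consists of the rational step functions of the class.

1. A convex class of continuous rules satisfies (d): take $A_0$ dense in $A$. This includes the constant portfolios of [8] and the rules with a given Lipschitz constant.

2. Let $m=2$ and let $b_1$ be any nondecreasing function. Then (c) holds. Indeed, the days of a star have $x_1\ne x_2$ and distinct signals $v$. By monotonicity, each of these signals is a discontinuity of $g_1$ or is isolated from the others on one side. So there are only countably many.

3. Let $m=2$ and let $b_1$ have total variation at most $1$. The rules $g_1=\frac12$ and $b_1=\frac12+\frac12I_{\{v\}}$ show that $[0,1]\times\{(2,1)\}$ is a star, so the method fails.

4. Let $m=3$ and let $b_1,b_2$ be nondecreasing. For $\mathbf x=(3,1,2)$ the return is $2+b_1-b_2$. The rules $\mathbf g=(0,0,1)$ and $b_1=\frac12I_{[v,1]}$, $b_2=\frac12I_{(v,1]}$ show that $[0,1]\times\{\mathbf x\}$ is a star, so the method fails.

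Section 3 shows that in Examples 3 and 4 we nevertheless have $W(\hat b_n)\to W^*$ in every market.

We now fix notation for the proofs. Dividing $\mathbf x$ by $\max_jx_j$ changes $L_n(b)$ by a term independent of $b$, and changes $\ln\hat S_n-nW^*$ by $o(n)$ almost surely. It does not affect stars, countable determination or regularity. Hence, except in the markets we construct, we take the space of days to be $\mathcal Z=\mathcal V\times(0,1]^m$. Return functions then have values in $[0,1]$.

Let $\nu$ be a probability measure on $\mathcal Z$, let $\|\cdot\|$ be the norm of $L^2(\nu)$, and let $\mathcal K$ be the norm closure of $\mathcal F$. We represent each $g\in\mathcal K$ by the pointwise upper limit of a sequence in $\mathcal F$ that converges to it almost everywhere. A cluster point of this sequence is a rule $\tilde g\in\mathcal B$ equal to $g$ on a Borel set of full measure.

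We say that $\mathcal F$ has *finite bracketing* if, for every $\epsilon>0$, it is a finite union of nonempty families $\mathcal F_l$ such that

$$w_l=\sup_{f,f'\in\mathcal F_l}|f-f'|\quad\text{satisfies}\quad\|w_l\|<\epsilon .$$

In that case each $b\in\mathcal B$ lies in the pointwise closure of some $\mathcal F_l$, and then

$$|b-f|\le w_l\quad\text{everywhere, for all }f\in\mathcal F_l. \tag{2}$$

Taking $\epsilon=2^{-k}$ shows that $b$ is an almost everywhere limit of members of $\mathcal F$. Thus $b$ is $\nu$-measurable and defines an element of $\mathcal K$.

The first lemma is the standard bracketing argument.

*Lemma 1.* Consider a market in which $Z_1$ has law $\nu$, and suppose $\mathcal F$ has finite bracketing. Then $W$ is continuous on $\mathcal K$ and $W^*=\sup_{\mathcal K}W$. Almost surely, $W(\hat b_n)\to W^*$ for every empirically log-optimal sequence.

*Proof.* The function $\Lambda(z)=-\ln\min_jx_j$ is integrable. Put

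$$\rho(t,z)=\min\{\Lambda(z),\,te^{\Lambda(z)}\},\qquad \gamma(\epsilon)=\inf_{\tau\ge0}\Big(\int_{\{\Lambda>\tau\}}\Lambda\,d\nu+\epsilon e^\tau\Big).$$

Then $\gamma(\epsilon)\downarrow0$ as $\epsilon\downarrow0$. For $s,s'\in[e^{-\Lambda(z)},1]$ and measurable $w\ge0$,

$$|\ln s-\ln s'|\le\rho(|s-s'|,z),\qquad \int\rho(w(z),z)\,\nu(dz)\le\gamma(\|w\|). \tag{3}$$

So $W$ is continuous on $\mathcal K$. Since $\mathcal F\subset\mathcal B\subset\mathcal K$, we get $W^*=\sup_{\mathcal K}W$.

Fix $\epsilon$ and choose $f_l\in\mathcal F_l$. By (2) and (3), $\sup_{b\in\mathcal B}|L_n(b)/n-W(b)|$ is at most

$$U_n=\max_l\Big\{\Big|\frac{L_n(f_l)}n-W(f_l)\Big|+\frac1n\sum_{i=1}^n\rho(w_l(Z_i),Z_i)\Big\}+\gamma(\epsilon). \tag{4}$$

By the ergodic theorem, $U_n$ converges almost surely and in mean to a constant not exceeding $2\gamma(\epsilon)$. Letting $\epsilon\to0$ along a sequence, we find that $L_n/n\to W$ uniformly on $\mathcal B$, almost surely. This gives the last assertion. ∎

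Whenever $\mathcal B$ is convex, we add to $\mathcal F$ its rational convex combinations. This does not change $\mathcal B$, and it makes $\mathcal K$ convex and hence weakly compact. For $g\in\mathcal K$ define the Borel functions

$$\omega_{g,\delta}(z)=\sup\{|f(z)-g(z)|:f\in\mathcal F,\ \|f-g\|<\delta\},\qquad \omega_g=\lim_{\delta\downarrow0}\omega_{g,\delta}.$$

*Lemma 2.* Let $\mathcal B$ be convex, and suppose $\omega_g=0$ almost everywhere for each $g\in\mathcal K$. Then $\mathcal K$ is norm compact and $\mathcal F$ has finite bracketing. Moreover, for $b\in\mathcal B$ and $g\in\mathcal K$,

$$\|b-g\|<\delta\quad\Longrightarrow\quad|b-g|\le\omega_{g,\delta}\ \text{ everywhere}. \tag{5}$$

*Proof.* Any sequence in $\mathcal F$ has a subsequence $f_k$ converging weakly to some $g\in\mathcal K$. Suppose $f_k(z)\not\to g(z)$ at a point $z$. Then $\sigma(f_k(z)-g(z))\ge\epsilon$ along a further subsequence, for some sign $\sigma$ and some $\epsilon>0$. By Mazur's theorem, rational convex combinations of that subsequence come arbitrarily close to $g$ in norm. They satisfy the same inequality at $z$, so $\omega_g(z)\ge\epsilon$. Hence $f_k\to g$ almost everywhere, and therefore in norm. Thus $\mathcal K$ is compact.

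Given $\epsilon$, choose for each $g\in\mathcal K$ a radius $\delta(g)$ with $\|\omega_{g,\delta(g)}\|<\epsilon/2$. Finitely many of the corresponding open balls cover $\mathcal K$. Their intersections with $\mathcal F$ are the required families $\mathcal F_l$.

For (5), take $\epsilon<\delta-\|b-g\|$ and a family $\mathcal F_l$ whose closure contains $b$. By (2), every $f\in\mathcal F_l$ has $\|f-g\|<\delta$, so $|f-g|\le\omega_{g,\delta}$. This inequality passes to the pointwise closure. ∎

*Lemma 3.* A convex class is $\nu$-regular if and only if $\omega_g=0$ almost everywhere for each $g\in\mathcal K$.

*Proof.* Assume the condition. If Borel rules $b_k\in\mathcal B$ converge in probability, they converge in norm to some $g\in\mathcal K$. By (5), $\limsup_k|b_k-g|\le\omega_g=0$ almost everywhere.

Conversely, suppose $\nu(\omega_g>\epsilon)>\alpha>0$. For each $k$ there are finitely many $f\in\mathcal F$ with $\|f-g\|<1/k$ such that the union of the sets $\{|f-g|>\epsilon\}$ has measure greater than $\alpha$. List these finite families one after another. The resulting sequence converges to $g$ in probability, but fails to converge to $g$ on a set of measure at least $\alpha$. ∎

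*Lemma 4.* If $\mathcal B$ is convex and $\nu$-regular, the conclusion of (a) holds in every market in which $Z_1$ has law $\nu$.

*Proof.* By Lemmas 1–3, $W$ is continuous on the compact convex set $\mathcal K$. It is strictly concave, so it has a unique maximizer $g^*$. Hence $W(\hat b_n)\to W^*$ implies $\|\hat b_n-g^*\|\to0$. Fix $\delta>0$. By (3) and (5), for all large $i$,

$$|\ln\hat b_{i-1}(Z_i)-\ln g^*(Z_i)|\le\rho(\omega_{g^*,\delta}(Z_i),Z_i).$$

The right side is a fixed integrable function of $Z_i$, so the ergodic theorem gives

$$\limsup_{n\to\infty}\Big|\frac1n\ln\hat S_n-W^*\Big|\le\gamma(\|\omega_{g^*,\delta}\|).$$

The bound tends to zero along $\delta=1/k$. The exceptional null set does not depend on the sequence $\hat b_n$. ∎

We turn to necessity.

*Lemma 5.* Let $\mathcal B$ be convex and not $\nu$-regular. Then there are $g\in\mathcal K$, a sign $\sigma$, a number $\epsilon>0$, a Borel set $A$ with $\nu(A)>0$, a Borel set $D\subset A\times\mathcal Z$, and rules $b^z\in\mathcal B$, such that for every $z\in A$:

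- $\sigma(b^z(z)-g(z))\ge\epsilon$;
- $b^z(z')=g(z')$ whenever $(z,z')\in D$;
- $(z,z')\in D$ for $\nu$-almost every $z'$.

*Proof.* By Lemma 3, $\nu(\omega_g>0)>0$ for some $g\in\mathcal K$. Hence, for some $\sigma$ and $\epsilon>0$, the Borel set

$$A=\Big\{z:\ \lim_{\delta\downarrow0}\ \sup_{f\in\mathcal F,\ \|f-g\|<\delta}\sigma(f(z)-g(z))>\epsilon\Big\}$$

has positive measure. Enumerate $\mathcal F$. For $z\in A$, let $f_{z,k}$ be its first member $f$ with $\|f-g\|<2^{-k}$ and $\sigma(f(z)-g(z))>\epsilon$. The set

$$D=\{(z,z')\in A\times\mathcal Z:\ f_{z,k}(z')\to g(z')\}$$

is Borel. For fixed $z$ its section has full measure, since $\sum_k\|f_{z,k}-g\|<\infty$. Let $b^z$ be a cluster point of $(f_{z,k})_k$ in $\mathcal B$. ∎

The next identity, and the use of alternating outcomes to defeat the leader, are familiar from the prediction of individual sequences [15].

*Lemma 6.* Put $r_i=M_i-L_i(\hat b_{i-1})\ge0$. Every empirically log-optimal sequence satisfies

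$$\ln\hat S_n=M_n-\sum_{i=1}^nr_i+o(n).$$

*Proof.* Sum the relations

$$\ln\hat b_{i-1}(Z_i)=L_i(\hat b_{i-1})-L_{i-1}(\hat b_{i-1})=M_i-r_i-M_{i-1}+o(1).\qquad∎$$

Both counterexamples use the following *block market*. Let $Q_t$, $t\in\mathbb Z$, be independent copies of a random block of $\ell$ days. Let $\xi_t\in\{0,1\}$ be independent fair coins, independent of the blocks. Call $t$ a *start* if $\xi_t=1$ and $\xi_{t-1}=\dots=\xi_{t-\ell+1}=0$. Starts have frequency $2^{-\ell}$ and are at least $\ell$ apart.

If $t$ is a start, days $t,\ldots,t+\ell-1$ are those of $Q_t$. Any remaining day $t$ is *neutral*: its return vector is $\mathbf e=(1,\ldots,1)$, and its side information is that of the first day of $Q_t$. This sequence is stationary and finitely dependent, hence ergodic.

Let $\Omega_1$ be the event that day 1 is a start. It has positive probability. On $\Omega_1$ the investor sees whole blocks separated by neutral days, and the neutral days contribute nothing to $L_n$.

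*Lemma 7.* If $\mathcal B$ is convex and not $\nu$-regular, there is a market with the properties stated in Theorem 2(ii).

*Proof.* Take the objects of Lemma 5. Draw $\zeta_t=(v,\mathbf x)$ independently from $\nu$, and let $Q_t$ consist of the two days

$$\Big(v,\ \mathbf e+\frac\sigma2\big(\mathbf x-g(\zeta_t)\mathbf e\big)\Big),\qquad \Big(v,\ \mathbf e-\frac\sigma2\big(\mathbf x-g(\zeta_t)\mathbf e\big)\Big).$$

The block market has returns in $[1/2,3/2]^m$ and the required law of side information. On these two days a rule $b$ returns $1+a_t(b)$ and $1-a_t(b)$, where

$$a_t(b)=\frac\sigma2\big(b(\zeta_t)-g(\zeta_t)\big).$$

Thus $W(b)=\frac14E\ln(1-a_1(b)^2)\le0$. Since $g\in\mathcal K$, we have $W^*=0$.

Almost surely, $\tilde g(\zeta_s)=g(\zeta_s)$ for all $s$, and $(\zeta_t,\zeta_s)\in D$ whenever $s\ne t$ and $\zeta_t\in A$. Work on the part of $\Omega_1$ where this holds. Every completed block contributes at most zero to $L_n(b)$, and exactly zero to $L_n(\tilde g)$. Therefore $M_n\le\ln\frac32$ for all $n$, and $M_n=0$ at the end of each block.

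Let $t$ be a start with $\zeta_t\in A$. The rule $b^{\zeta_t}$ has $L_{t-1}=0$ and $a_t\ge\epsilon/2$. Since $L_{t-1}(\hat b_t)\le0$,

$$\ln(1+a_t(\hat b_t))\ge L_t(\hat b_t)=M_t-o(1)\ge\ln(1+\epsilon/2)-o(1).$$

For large such $t$ it follows that $a_t(\hat b_t)\ge\epsilon/3$, and so

$$r_{t+1}=-L_{t+1}(\hat b_t)\ge-\ln(1-\epsilon^2/9)\ge\epsilon^2/9 .$$

These starts have frequency $\nu(A)/4$ almost surely. Lemma 6 gives (1) with $c=\epsilon^2\nu(A)/36$. ∎

For a nonconvex class we first produce a tie. The proof adapts Vlasov's fixed point argument for Chebyshev sets [16].

*Lemma 8.* Let $C\subset[0,1]^d$ be compact, and suppose that $y',y''\in C$ have midpoint $p\notin C$. Put $\psi(u)=2\ln(1+u)+\ln(1-2u)$. There are $\theta\in\mathbb R^d$ and $\eta>0$, with $\eta|s-\theta_i|\le1/8$ for all $s\in[0,1]$ and all $i$, such that

$$\Phi_\theta(y)=\sum_{i=1}^d\psi\big(\eta(y_i-\theta_i)\big)$$

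has more than one maximizer on $C$.

*Proof.* Let $\lambda>0$ be the Euclidean distance from $p$ to $C$. Choose $R$ with $2R\lambda>|y'-p|^2$, and let $\Theta$ be the closed ball of radius $R$ about $p$. Since $\psi(u)=-3u^2+O(|u|^3)$, we can choose $\eta$ so small that, for all $\theta\in\Theta$, the required bound on $\eta|s-\theta_i|$ holds and

$$\Big|\frac{\Phi_\theta(y)}{3\eta^2}+|y-\theta|^2\Big|<\frac{\lambda^2}2\qquad(y\in C). \tag{6}$$

Suppose the maximizer $y(\theta)$ is unique for every $\theta\in\Theta$. By compactness it is continuous in $\theta$. Brouwer's theorem then gives $\theta\in\Theta$ with

$$\theta=p+R\,\frac{p-y(\theta)}{|p-y(\theta)|}.$$

For this point, $|\theta-y(\theta)|\ge R+\lambda$. On the other hand,

$$\tfrac12|\theta-y'|^2+\tfrac12|\theta-y''|^2=R^2+|y'-p|^2<(R+\lambda)^2-\lambda^2 .$$

By (6), $\Phi_\theta$ is larger at $y'$ or at $y''$ than at $y(\theta)$, a contradiction. ∎

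*Lemma 9.* If $\mathcal B$ is not convex, there are $c>0$ and a finitely dependent market with returns in $[1/2,3/2]^m$ in which, with positive probability, (1) holds for every empirically log-optimal sequence.

*Proof.* Being closed and not convex, $\mathcal B$ omits the midpoint of two of its rules. Some basic neighborhood of that midpoint misses $\mathcal B$, and this neighborhood involves finitely many signals. Number the pairs $(v,j)$ consisting of such a signal and a stock by $i=1,\ldots,d$, and put $y_i(b)=b_j(v)$. Lemma 8 applies to $C=y(\mathcal B)$.

Let $\Phi=\Phi_\theta$ be the resulting function and $\Phi^*$ its maximum on $C$. After renumbering, the smallest and largest values of $y_1$ among the maximizers are $\alpha<\beta$.

For $i=(v,j)$ define the day

$$z_i(s)=\big(v,\ \mathbf e+s\eta(\mathbf e_j-\theta_i\mathbf e)\big),$$

where $\mathbf e_j$ is the $j$th unit vector. On this day $b$ returns $1+s\eta(y_i(b)-\theta_i)$. Take the block market whose block lists $z_i(1),z_i(-2),z_i(1)$ for $i=1,\ldots,d$. Here $\ell=3d$, all returns lie in $[3/4,5/4]^m$, and a whole block adds $\Phi(y(b))$ to $L_n(b)$. Since $y(\mathcal F)$ is dense in $C$, we have $W^*=2^{-\ell}\Phi^*$. Also $M_n/n\to W^*$ almost surely.

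On $\Omega_1$, suppose that a block starts at $t$ after $k$ completed blocks. Writing $y=y(b)$,

$$L_t(b)=k\Phi(y)+\varphi_1(y_1),\qquad L_{t+1}(b)=k\Phi(y)+\varphi_2(y_1),$$

where $\varphi_1(s)=\ln(1+u)$, $\varphi_2(s)=\ln(1-u-2u^2)$ and $u=\eta(s-\theta_1)$. As $|u|\le1/8$, the function $\varphi_1$ is strictly increasing on $[0,1]$ and $\varphi_2$ is strictly decreasing.

Since $M_t\ge k\Phi^*+\varphi_1(\beta)$ and $\Phi\le\Phi^*$ on $C$, we get $y_1(\hat b_t)\ge\beta-o(1)$. Hence

$$L_{t+1}(\hat b_t)\le k\Phi^*+\varphi_2(\beta)+o(1),\qquad M_{t+1}\ge k\Phi^*+\varphi_2(\alpha).$$

So $r_{t+1}\ge\varphi_2(\alpha)-\varphi_2(\beta)-o(1)$ at the starts $t$. Lemma 6 gives (1) with $c=2^{-\ell}(\varphi_2(\alpha)-\varphi_2(\beta))>0$. ∎

It remains to express regularity without reference to a measure.

*Lemma 10.* A convex, countably determined class is $\nu$-regular for every $\nu$.

*Proof.* Suppose not, and take the objects of Lemma 5. Let $A'$ consist of those $z'\in A$ for which $\tilde g(z')=g(z')$ and $(z,z')\in D$ for almost every $z\in A$. By Fubini's theorem, $\nu(A')=\nu(A)>0$.

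Let $A_0\subset A'$ be countable. Almost every $z\in A'$ satisfies $(z,z')\in D$ for all $z'\in A_0$. For such $z$, the rule $b^z$ equals $\tilde g$ on $A_0$ and differs from it at $z$. Thus no countable subset determines $\tilde g$ on $A'$. ∎

The last lemma builds a Cantor set. Related constructions appear in [10] and in Todorcevic's work on compact sets of Baire class one functions [17].

*Lemma 11.* A class that is not countably determined has an uncountable star, and fails to be $\nu$-regular for some $\nu$.

*Proof.* Let $g\in\mathcal B$ and $A$ violate the definition. By transfinite recursion over the countable ordinals $\alpha<\omega_1$, choose $z_\alpha\in A$ and $b^\alpha\in\mathcal B$ with

$$b^\alpha(z_\beta)=g(z_\beta)\quad(\beta<\alpha),\qquad b^\alpha(z_\alpha)\ne g(z_\alpha).$$

The points $z_\alpha$ are distinct. For some $\epsilon>0$, the set $T$ of those $z_\alpha$ with $|b^\alpha(z_\alpha)-g(z_\alpha)|>\epsilon$ is uncountable.

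Countably many Borel functions on a Polish space can be made continuous by a finer Polish topology with the same Borel sets [18, Section 13]. Apply this to $\mathcal F$ and fix a complete metric. We use two ways of shrinking sets.

*Splitting.* Given $\delta>0$, any uncountable subset of $T$ contains two uncountable sets with disjoint closures and diameters below $\delta$, on each of which the oscillation of $g$ is below $\delta$. Indeed, first restrict the values of $g$ to a short interval, keeping the set uncountable. Then take small balls about two condensation points.

*Selection.* Given $\delta>0$ and uncountable $T_0,\ldots,T_q\subset T$, there are $f\in\mathcal F$ and uncountable $T_i'\subset T_i$ such that

$$|f-g|>\epsilon\ \text{ on }T_0',\qquad |f-g|<\delta\ \text{ on }T_1',\ldots,T_q'.$$

To see this, choose for each $\kappa<\omega_1$ points $z_{\alpha_i}\in T_i$ with $\kappa<\alpha_i<\alpha_0$ for $i\ge1$. The rule $b^{\alpha_0}$ satisfies the required strict inequalities at these $q+1$ points, and therefore so does some $f^\kappa\in\mathcal F$. One function $f$ occurs for uncountably many $\kappa$. In each $T_i$, the points where $f$ satisfies the required inequality then have indices unbounded in $\omega_1$, so they form an uncountable set.

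Starting from $T$, we construct nested uncountable sets $T_s$ indexed by binary words. At level $k$, split every set of the previous level with $\delta=1/k$. Then apply selection, with the same $\delta$, once for each word $s$ of length $k$. Each time, $T_s$ plays the role of $T_0$ and all sets of the level are shrunk. We obtain $f_s\in\mathcal F$ with $|f_s-g|>\epsilon$ on $T_s$ and $|f_s-g|<1/k$ on the other sets of level $k$.

For $u\in\{0,1\}^{\mathbb N}$, write $u|k$ for its first $k$ letters. The closures of the sets $T_{u|k}$ shrink to a point $z^u$. The closures of the sets $g(T_{u|k})$ shrink to a number $h(z^u)$. The map $u\mapsto z^u$ is continuous and injective, and $h$ is continuous on its image $P$. Since $|g-h(z^u)|\le1/k$ on $T_{u|k}$ and $f_s$ is continuous, for $s$ of length $k$ we have

$$|f_s(z^u)-h(z^u)|\ \begin{cases}\ge\epsilon-1/k&\text{if }s=u|k,\\ \le2/k&\text{if }s\ne u|k.\end{cases} \tag{7}$$

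Let $b^u\in\mathcal B$ be a cluster point of $(f_{u|k})_k$. By (7), it equals $h$ on $P\setminus\{z^u\}$ and differs from $h$ at $z^u$. Fix one $u_0$. Then $P\setminus\{z^{u_0}\}$ is an uncountable star, with $b^{u_0}$ in the role of $g$.

Finally, let $\nu$ be the law of $z^u$ when $u$ is a sequence of fair coin tosses. List the $f_s$ in order of the length of $s$. By (7), they converge to $h$ in $\nu$-probability and converge at no point of $P$. ∎

*Proof of Theorem 2.* Part (i) is Lemma 4 and part (ii) is Lemma 7. ∎

*Proof of Theorem 1.* If $P$ is an uncountable star, no countable subset of $P$ determines the corresponding $g$ on $P$. So (d) implies (c), and Lemma 11 gives the converse. By Lemmas 10 and 4, (d) implies (a). Clearly (a) implies (b).

Assume (b). By Lemma 9, $\mathcal B$ is convex. By Lemma 7, it is then $\nu$-regular for every $\nu$. By Lemma 11, it is countably determined, which is (d). ∎

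## 3. Least squares and Glivenko–Cantelli classes

The criterion is not special to the logarithm. Let $\mathcal H$ be the pointwise closure of a nonempty countable family of Borel functions $\mathcal V\to[0,1]$. Define its stars as before, now as subsets of $\mathcal V$. Let $\hat h_n$ minimize $\sum_{i\le n}(Y_i-h(V_i))^2$ over $\mathcal H$.

THEOREM 3. The class $\mathcal H$ is convex and has no uncountable star if and only if, for every stationary ergodic sequence $(V_n,Y_n)$ with $EY_1^2<\infty$, almost surely every choice of minimizers satisfies

$$\frac1n\sum_{i=1}^n\big(Y_i-\hat h_{i-1}(V_i)\big)^2\longrightarrow\inf_{h\in\mathcal H\text{ Borel}}E\big(Y_1-h(V_1)\big)^2 .$$

*Proof.* Replace the daily log-return by the score $-(Y_i-h(V_i))^2$, take $\mathcal Z=\mathcal V$, and let $\nu$ be the law of $V_1$. Lemmas 2, 3, 5, 10 and 11 use only that we have a class of $[0,1]$-valued functions. Lemma 6 holds for any additive score.

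In Lemmas 1 and 4, replace $\rho(t,Z_i)$ by $2t(|Y_i|+1)$ and $\gamma(\epsilon)$ by $2\epsilon\,(E(|Y_1|+1)^2)^{1/2}$. The expected score is strictly concave on $\mathcal K$, so sufficiency follows.

For necessity there are no neutral days. Instead, concatenate independent blocks without gaps and shift by a uniform random phase. This gives a stationary ergodic sequence in which starts have frequency $1/\ell$.

In Lemma 7, use the block $(v,g(v)+\sigma),(v,g(v)-\sigma)$. Put $a=\sigma(h(v)-g(v))\in[-1,1]$. Up to constants, the first day scores $2a-a^2$, which is strictly increasing in $a$, and the whole block scores $-2a^2$. As before, at a start $t$ with $v\in A$ the leader $\hat h_t$ has $a\ge\epsilon$. Hence $r_{t+1}\ge2\epsilon^2$.

In Lemma 9, put $y_i(h)=h(v_i)$ and use the responses $\theta_i+S,\ \theta_i-2S,\ \theta_i+S$ at $v_i$. Up to a constant, a block scores $-3|y-\theta|^2$. The proof of Lemma 8 gives $\theta$ for which this has two maximizers on $C$. With $u=s-\theta_1$, we now have

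$$\varphi_1(s)=-(u-S)^2,\qquad\varphi_2(s)=-(u-S)^2-(u+2S)^2 .$$

For large $S$ these are strictly increasing and strictly decreasing on $[0,1]$, respectively. The rest of the argument is unchanged. ∎

The last theorem shows what uniform convergence does give. Its first two parts are standard consequences of [10]. They show that the failures in Examples 3 and 4 are caused by dependence, and the third part removes those failures.

THEOREM 4. Suppose that each family $\{f_j:\mathbf f\in\mathcal F\}$, $j=1,\ldots,m$, is a universal Glivenko–Cantelli class, as in Examples 2–4. Then, in every market, the following hold almost surely for an empirically log-optimal sequence.

(i) $W(\hat b_n)\to W^*$.

(ii) If the days are independent and $\hat b_n(z)$ is a measurable function of $(Z_1,\ldots,Z_n,z)$, then $\frac1n\ln\hat S_n\to W^*$.

(iii) Let $0=n_0<n_1<\cdots$ satisfy $n_k/k\to\infty$. An investor who uses $\hat b_{n_k}$ on days $n_k+1,\ldots,n_{k+1}$ has growth rate $W^*$.

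*Proof.* By [10, Theorem 1.3], a countable uniformly bounded universal Glivenko–Cantelli class on a Polish space is covered by finitely many brackets of $L^1(\mu)$ width at most $\epsilon$, for every probability measure $\mu$ and every $\epsilon>0$. Apply this to each coordinate, with $\mu$ the law of $V_1$. Intersecting the covers gives families $\mathcal F_l$ with $\|w_l\|^2\le m\epsilon$. So Lemma 1 yields (i).

For (ii), the variables $\ln\hat b_{i-1}(Z_i)-W(\hat b_{i-1})$ are martingale differences. Split the log-return according to whether $\Lambda\le\tau$. The first part gives bounded martingale differences, whose averages tend to zero. The averages of the second part have absolute upper limit at most $2\int_{\{\Lambda>\tau\}}\Lambda\,d\nu$. Let $\tau\to\infty$ and use (i).

For (iii), let $c_i$ be the rule used on day $i$, and put $\Delta_i=\ln c_i(Z_i)-W(c_i)$. By (i), it suffices to show that the averages of $\Delta_i$ tend to zero. Fix $\epsilon$, and choose $q$ with $EU_q\le3\gamma(\epsilon)$ in (4). Let $U_q^{(t)}$ be $U_q$ computed from days $t+1,\ldots,t+q$. For all $t$ outside a set of density zero the rule is constant on these days, and then

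$$\Big|\frac1q\sum_{i=t+1}^{t+q}\Delta_i\Big|\le U_q^{(t)} .$$

Average over $0\le t<n$. Since $|\Delta_i|\le\Lambda(Z_i)+\int\Lambda\,d\nu$, truncation and the ergodic theorem show that the exceptional $t$ and the end terms contribute $o(1)$. Hence

$$\limsup_{n\to\infty}\Big|\frac1n\sum_{i=1}^n\Delta_i\Big|\le EU_q\le3\gamma(\epsilon).$$

Letting $\epsilon\to0$ completes the proof. ∎
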